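# A Short Proof of the Error Bound for Hilbert Space Embeddings of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel spectral algorithm of Song et al. (2010) learns a hidden Markov model from $m$ observation triples, using a regularization parameter $\lambda$. Their main theorem bounds the error of the (unnormalized) predictive embedding after $t$ observations by $O_p(t(\lambda^{1/2}+(\lambda m)^{-1/2}))$. We give a short, self-contained proof that needs no perturbation theory for singular subspaces or pseudoinverses. We assume the norm bounds of the original theorem and the two conditions on which the algorithm is built: a rank condition, and existence of the conditional embedding operator. No source condition is needed. The rate holds for almost every observation sequence, provided $t(\lambda^{1/2}+(\lambda m)^{-1/2})$ stays bounded, and its constant is uniform in $t$ when the observation density is bounded. Examples show that neither "almost every" nor the boundedness proviso can be dropped.

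## 1. Introduction

Spectral algorithms learn hidden Markov models (HMMs) from low-order moments, with no local search. Hsu et al. (2009) gave such an algorithm for discrete observations. Song et al. (2010) extended it to any domain that carries a kernel, and bounded its error in their Theorem 1.

The algorithms are short, but their analyses are not. The argument of Hsu et al. has four stages. It compares the empirical singular subspace with the true one by Wedin's theorem. It applies a perturbation theorem for pseudoinverses. It then bounds the errors of three kinds of learned parameters against an intermediate model, and finally propagates these errors along the sequence. Song et al. state that their proof follows this template, and they quote a convergence rate for conditional embeddings from Song et al. (2009).[^1] Siddiqi et al. (2009) take the same route. So do Kandasamy et al. (2016), who extend the perturbation theorems to continuous matrices for the purpose. Foster et al. (2012) give an elementary proof for a related discrete estimator, but they assume that the singular subspace is known.

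Our goal is to prove the theorem of Song et al., with the subspace estimated from data, without this machinery. We never compare the empirical subspace with the true one. We only check that it can serve as a coordinate system for the hidden state. In those coordinates, each learned operator equals the true operator plus an explicit remainder, which we can bound on sight. The only perturbation fact we use is Weyl's inequality for singular values.

We also prove the conditional embedding rate instead of quoting it. Pointwise rates of this kind are normally obtained from a range or source condition, and the original theorem lists none. We show that none is needed outside a null set of observations.

Several ingredients are borrowed. The moment factorization, and the idea of measuring errors in hidden-state coordinates, come from Hsu et al. (2009). Expanding a perturbed product is standard; see Foster et al. (2012) and, for automata learned with a ridge inverse, Cheng (2026). Conditional embeddings were identified with ridge regression by Grünewälder et al. (2012), and our Lemma 2 is the usual split into noise and bias (cf. Caponnetto & De Vito, 2007; Li et al., 2022). Lemma 3 applies the classical square-function method (Stein, 1970). Our contribution is the factorization in Lemma 1 and the use of that method to remove the source condition.

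[^1]: Their proof is deferred to an appendix that is not part of the proceedings text we worked from. Our comparison is with the template they name.

## 2. Preliminaries

Let $(H_t,X_t)$ be a stationary HMM with emission density $\mathbb P(x|h)$ and marginal density $\mathbb P(x)$. Observations and hidden states have measurable feature maps $\varphi$ and $\phi$ into separable reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. We identify $a\otimes b$ with the operator $v\mapsto\langle b,v\rangle a$. Operators are measured in operator norm, except that $\mathcal F\otimes\mathcal F$ carries the larger Hilbert–Schmidt (HS) norm when it is the range of a conditional embedding.

Throughout we make the assumptions of the original theorem,
$$\|\varphi(x)\|\le1,\qquad \|\phi(h)\|\le1,\qquad \|\mathcal A_x\|\le1\qquad\text{for all }x,h,\tag{1}$$
where $\mathcal A_x$ is defined next.

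### 2.1. Hilbert space observable representation

As in Song et al. (2010), the model is described by $\pi=\mathbb E[\phi(H_1)]$ and by linear operators $\mathcal O:\mathcal G\to\mathcal F$ and $\mathcal A_x:\mathcal G\to\mathcal G$ such that
$$\mathcal O\phi(h)=\mathbb E[\varphi(X_t)|H_t=h],\qquad \mathcal A_x\phi(h)=\mathbb P(x|h)\,\mathbb E[\phi(H_{t+1})|H_t=h].$$
The quantity to be estimated is their
$$\mu_{X_{t+1}|x_{1:t}}=\mathcal O\mathcal A_{x_t}\cdots\mathcal A_{x_1}\pi,\tag{2}$$
which we abbreviate to $\mu$. It equals $\mathbb P(x_{1:t})\,\mathbb E[\varphi(X_{t+1})|x_{1:t}]$. We remove the scalar factor in Section 3.5.

Put $Z=\varphi(X_3)\otimes\varphi(X_1)$. The observable moments, written $\mu_1$, $\mathcal C_{2,1}$ and $\mathcal C_{3,x,1}$ by Song et al., are
$$\mu_1=\mathbb E[\varphi(X_1)],\qquad \mathcal C=\mathbb E[\varphi(X_2)\otimes\varphi(X_1)],\qquad \mathcal C_x=\mathbb E[\mathbb P(x|H_2)Z]=\mathbb P(x)\,\mathbb E[Z|X_2=x].$$
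Let $R=\mathbb E[\phi(H_2)\otimes\varphi(X_1)]:\mathcal F\to\mathcal G$. By (1), $\|R\|\le1$ and $\|\pi\|\le1$. Given $H_2$, the observation $X_1$ is independent of $(X_2,X_3)$. Conditioning on the hidden state therefore gives
$$\mu_1=\mathcal O\pi,\qquad \mathcal C=\mathcal OR,\qquad \mathcal C_x=\mathcal O\mathcal A_xR.\tag{3}$$

Song et al. use two further conditions to derive their algorithm, and do not repeat them in their theorem.

**(C1)** *The space $\mathcal G$ has dimension $N$, and $\mathcal C$ has rank $N$.* This is what the inverses in their equations (27)–(28) require. Let $\sigma>0$ be the $N$th singular value of $\mathcal C$. By (3), $\sigma\le\|\mathcal O\|$.

**(C2)** *There is a bounded operator $W:\mathcal F\to\mathcal F\otimes\mathcal F$ with $\mathcal C_x=\mathbb P(x)\,W\varphi(x)$ for all $x$.* This is their equation (21), where $W$ is the conditional embedding operator $\mathcal C_{3,1|2}$.

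By (3), all the $\mathcal C_x$ lie in one subspace of dimension at most $N^2$. Composing $W$ with the orthogonal projection onto that subspace preserves (C2). So we take $W$ to have finite rank, and then $\|W\|_{\rm HS}<\infty$.

### 2.2. Kernel spectral algorithm for HMMs

Given $m$ i.i.d. triples $(x_1^l,x_2^l,x_3^l)$, write $\varphi_l=\varphi(x_2^l)$ and $Z_l=\varphi(x_3^l)\otimes\varphi(x_1^l)$. Let $S=\mathbb E[\varphi(X_2)\otimes\varphi(X_2)]$, and let $\hat\mu_1,\hat{\mathcal C},\hat S$ be the sample averages corresponding to $\mu_1,\mathcal C,S$. For $\lambda>0$, the regularized estimates of $W$ and $\mathcal C_x$ are
$$\hat W\varphi(x)=\frac1m\sum_{l=1}^m\big\langle\varphi_l,(\hat S+\lambda)^{-1}\varphi(x)\big\rangle Z_l,\qquad \hat{\mathcal C}_x=\mathbb P(x)\,\hat W\varphi(x).$$
As in the original analysis, the scalars $\mathbb P(x)$ are supplied to the algorithm.

Let $\hat U\hat\Sigma\hat V^\top$ be the singular value decomposition of $\hat{\mathcal C}$, truncated to its top $N$ terms. The algorithm[^2] forms
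$$\hat\beta_1=\hat U^\top\hat\mu_1,\qquad \hat\beta_\infty=\hat{\mathcal C}(\hat U^\top\hat{\mathcal C})^\dagger,\qquad \hat{\mathcal B}_x=\hat U^\top\hat{\mathcal C}_x(\hat U^\top\hat{\mathcal C})^\dagger,$$
and returns $\hat\mu=\hat\mu_{X_{t+1}|x_{1:t}}=\hat\beta_\infty\hat{\mathcal B}_{x_t}\cdots\hat{\mathcal B}_{x_1}\hat\beta_1$.

When $\hat\Sigma$ is invertible, $(\hat U^\top\hat{\mathcal C})^\dagger=\hat V\hat\Sigma^{-1}$. With $\Gamma=\hat V\hat\Sigma^{-1}\hat U^\top$, we then have
$$\hat\mu=\hat{\mathcal C}\,(\Gamma\hat{\mathcal C}_{x_t})\cdots(\Gamma\hat{\mathcal C}_{x_1})\,(\Gamma\hat\mu_1),\qquad \Gamma\hat{\mathcal C}=\hat V\hat V^\top.\tag{4}$$

[^2]: This is the estimator defined by equations (15), (21) and (26)–(29) of Song et al. (2010). Line 7 of their Gram-matrix listing prints the scalars $1/m$ and $\lambda$ where these equations give $m$ and $\lambda m$. We follow the equations.

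## 3. Error Analysis of Embedded HMMs

We first bound the error of $\hat\mu$ by the errors of the moments, and then bound the latter in expectation. Two textbook facts are used. Weyl's inequality says that the $N$th singular values of compact operators $A$ and $B$ differ by at most $\|A-B\|$. And for i.i.d. random elements $Y_l$ of a Hilbert space,
$$\mathbb E\Big\|\frac1m\sum_{l=1}^mY_l-\mathbb EY_1\Big\|^2\le\frac{\mathbb E\|Y_1\|^2}{m}.\tag{5}$$

### 3.1. The estimator in hidden-state coordinates

Write the moment errors as
$$\Delta=\hat{\mathcal C}-\mathcal C,\qquad \Delta_0=\hat\mu_1-\mu_1,\qquad \Delta_\tau=\hat{\mathcal C}_{x_\tau}-\mathcal C_{x_\tau}\quad(1\le\tau\le t),$$
and set
$$D=(t+2)\|\Delta\|+\sum_{\tau=0}^t\|\Delta_\tau\|,\qquad \kappa=\frac{4\|\mathcal O\|}{\sigma^2}.$$

**Lemma 1.** *Assume (1) and (C1). If $\|\Delta\|\le\sigma/4$, then $\|\hat\mu-\mu\|\le\|\mathcal O\|\,(e^{\kappa D}-1)$.*

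*Proof.* By Weyl's inequality, the diagonal entries of $\hat\Sigma$ are at least $3\sigma/4$. Hence $\|\Gamma\|\le2/\sigma$, and every $v$ in the range $\mathcal V$ of $\hat V$ satisfies
$$\|\mathcal O\|\,\|Rv\|\ge\|\mathcal Cv\|\ge\|\hat{\mathcal C}v\|-\|\Delta\|\,\|v\|\ge\tfrac\sigma2\|v\|.$$
Both $\mathcal V$ and $\mathcal G$ have dimension $N$. So $R$ maps $\mathcal V$ bijectively onto $\mathcal G$, and the inverse $M:\mathcal G\to\mathcal V$ has $\|M\|\le2\|\mathcal O\|/\sigma$.

The range of $\Gamma$ is $\mathcal V$, so $\Gamma=MR\Gamma$. Substituting this in (4) gives
$$\hat\mu=(\hat{\mathcal C}M)\,(R\Gamma\hat{\mathcal C}_{x_t}M)\cdots(R\Gamma\hat{\mathcal C}_{x_1}M)\,(R\Gamma\hat\mu_1).\tag{6}$$

We compare (6) with (2) factor by factor. Since $RM=I$, equation (3) gives $\mathcal CM=\mathcal O$, $\mathcal C_xM=\mathcal CM\mathcal A_x$ and $\mu_1=\mathcal CM\pi$. Since $\Gamma\hat{\mathcal C}$ is the identity on $\mathcal V$, we also have $R\Gamma\hat{\mathcal C}M=I$. Therefore
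$$\begin{aligned}
\hat{\mathcal C}M-\mathcal O&=\Delta M,\\
R\Gamma\hat{\mathcal C}_{x_\tau}M-\mathcal A_{x_\tau}&=R\Gamma(\hat{\mathcal C}_{x_\tau}M-\hat{\mathcal C}M\mathcal A_{x_\tau})=R\Gamma(\Delta_\tau M-\Delta M\mathcal A_{x_\tau}),\\
R\Gamma\hat\mu_1-\pi&=R\Gamma(\hat\mu_1-\hat{\mathcal C}M\pi)=R\Gamma(\Delta_0-\Delta M\pi).
\end{aligned}\tag{7}$$
We have $\|R\Gamma\|\,\|M\|\le\kappa$, and $2/\sigma\le\kappa$ because $\sigma\le\|\mathcal O\|$. So the first difference has norm at most $\|\mathcal O\|\kappa\|\Delta\|$, and the others have norm at most $\kappa(\|\Delta_\tau\|+\|\Delta\|)$ for $\tau=0,\dots,t$.

Now write each factor of (6) as its true value plus its difference (7), and multiply out. The term containing no difference is $\mu$. As $\mathcal A_{x_\tau}$ and $\pi$ have norm at most one, the norms of the other terms sum to at most
$$\|\mathcal O\|\Big[(1+\kappa\|\Delta\|)\prod_{\tau=0}^t\big(1+\kappa\|\Delta_\tau\|+\kappa\|\Delta\|\big)-1\Big]\le\|\mathcal O\|\,(e^{\kappa D}-1).\qquad\blacksquare$$

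### 3.2. Conditional embedding operators

The errors $\Delta$ and $\Delta_0$ are covered by (5). The remaining errors involve the regularization bias, whose size at $x$ we measure by
$$s(x)=\sup_{\lambda>0}\ \lambda^{1/2}\,\big\|W(S+\lambda)^{-1}\varphi(x)\big\|\ \in[0,\infty].$$

**Lemma 2.** *Assume (1) and (C2). For all $x$, $m$ and $\lambda>0$,*
$$\mathbb E\big\|\hat W\varphi(x)-W\varphi(x)\big\|\le\frac{1+\|W\|}{2(\lambda m)^{1/2}}+s(x)\,\lambda^{1/2}.$$

*Proof.* Put $u=(S+\lambda)^{-1}\varphi(x)$, $\hat u=(\hat S+\lambda)^{-1}\varphi(x)$ and $\xi_l=Z_l-W\varphi_l$. Since $a/(a+\lambda)^2\le1/(4\lambda)$ for $a\ge0$, both $\langle u,Su\rangle$ and $\langle\hat u,\hat S\hat u\rangle$ are at most $1/(4\lambda)$. The identities $\hat S\hat u=\varphi(x)-\lambda\hat u$ and $\hat u=u+(\hat S+\lambda)^{-1}(S-\hat S)u$ give
$$\hat W\varphi(x)-W\varphi(x)=\frac1m\sum_{l=1}^m\langle\varphi_l,\hat u\rangle\xi_l\;+\;\lambda W(\hat S+\lambda)^{-1}(\hat S-S)u\;-\;\lambda Wu.$$

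Conditionally on $x_2^1,\dots,x_2^m$, the $\xi_l$ are independent, are centered by (C2), and have second moments at most one. So the first term has mean square at most $\mathbb E\langle\hat u,\hat S\hat u\rangle/m\le1/(4\lambda m)$.

The second term has norm at most $\|W\|\,\|(\hat S-S)u\|$. Applying (5) to $Y_l=\langle\varphi_l,u\rangle\varphi_l$ gives $\mathbb E\|(\hat S-S)u\|^2\le\langle u,Su\rangle/m\le1/(4\lambda m)$.

The third term has norm at most $s(x)\lambda^{1/2}$ by definition. $\blacksquare$

### 3.3. Regularization bias

If $\varphi(x)=S^{1/2}f$ for some $f\in\mathcal F$, then $\sqrt{\lambda a}/(a+\lambda)\le1/2$ gives
$$s(x)\le\|W\|\,\|f\|/2.\tag{8}$$
This covers every $x$ for which $S^{-1}\varphi(x)$ exists, as the defining formula for conditional embeddings in Song et al. (2009; 2010, equation (14)) presumes. The next lemma shows that almost every $x$ is covered without such an assumption.

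**Lemma 3.** *Assume (1) and (C2). Then $\mathbb E[s(X_1)^2]\le\|W\|_{\rm HS}^2/3$.*

*Proof.* Let $b(\lambda)=\lambda W(S+\lambda)^{-1}\varphi(X_1)$, so that $b'(\lambda)=WS(S+\lambda)^{-2}\varphi(X_1)$. As $\lambda\to0$, $b(\lambda)$ tends to $W\Pi\varphi(X_1)$, where $\Pi$ projects onto $\ker S$. This limit is zero almost surely, because $\mathbb E\|\Pi\varphi(X_1)\|^2=\operatorname{tr}(\Pi S\Pi)=0$. So $b(\lambda)=\int_0^\lambda b'$, and the Cauchy–Schwarz inequality gives
$$s(X_1)^2=\sup_{\lambda>0}\frac{\|b(\lambda)\|^2}{\lambda}\le\int_0^\infty\|b'(\lambda)\|^2\,d\lambda.$$
Let $a_j$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $q_j$. The expectation of the right side is
$$\sum_j\|Wq_j\|^2\int_0^\infty\frac{a_j^3}{(a_j+\lambda)^4}\,d\lambda=\frac13\sum_j\|Wq_j\|^2\le\frac13\|W\|_{\rm HS}^2.\qquad\blacksquare$$

### 3.4. Sample complexity

We can now prove Theorem 1 of Song et al. (2010), with explicit constants. Let
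$$r=\lambda^{1/2}+(\lambda m)^{-1/2},\qquad c(x_{1:t})=2+\frac1t\sum_{\tau=1}^t\mathbb P(x_\tau)\big(1+\|W\|+s(x_\tau)\big),$$
with the convention $0\cdot\infty=0$.

**Theorem 1.** *Assume (1), (C1) and (C2). Fix $x_{1:t}$ with $c=c(x_{1:t})<\infty$, and let $m\ge1$, $\lambda>0$ and $0<\eta<1$. With probability at least $1-\eta-16/(\sigma^2m)$ over the training sample,*
$$\big\|\mu_{X_{t+1}|x_{1:t}}-\hat\mu_{X_{t+1}|x_{1:t}}\big\|_{\mathcal F}\le\|\mathcal O\|\,\big(e^{\kappa c\,tr/\eta}-1\big).\tag{9}$$
*Consequently, as $m\to\infty$ with $tr$ bounded,*
$$\big\|\mu_{X_{t+1}|x_{1:t}}-\hat\mu_{X_{t+1}|x_{1:t}}\big\|_{\mathcal F}=O_p\big(t(\lambda^{1/2}+(\lambda m)^{-1/2})\big)\tag{10}$$
*whenever $c$ stays bounded. This is the case:*

*(a) for fixed $t$, for almost every sequence $x_{1:t}$, and for every sequence whose features $\varphi(x_\tau)$ lie in the range of $S^{1/2}$;*

*(b) uniformly in $t$, along almost every infinite observation sequence of the HMM, if the density $\mathbb P(x)$ is bounded.*

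*Proof.* By (5), both $\mathbb E\|\Delta\|^2$ and $\mathbb E\|\Delta_0\|^2$ are at most $1/m$. Also $r\ge2m^{-1/4}\ge2m^{-1/2}$ by the AM–GM inequality. Together with Lemma 2, this gives
$$\mathbb ED\le(t+3)m^{-1/2}+r\sum_{\tau=1}^t\mathbb P(x_\tau)\big(1+\|W\|+s(x_\tau)\big)\le c\,tr.$$
By Markov's inequality, $D>c\,tr/\eta$ has probability at most $\eta$, and $\|\Delta\|>\sigma/4$ has probability at most $16/(\sigma^2m)$. Outside these two events, Lemma 1 gives (9). Then (10) follows from $e^y-1\le ye^y$.

Part (a) is Lemma 3 and (8). For (b), Lemma 3 shows that $\mathbb P(X_1)(1+\|W\|+s(X_1))$ is integrable. By Birkhoff's ergodic theorem, the averages of an integrable function along a stationary sequence converge almost surely to a finite limit. Hence $\sup_tc(X_{1:t})<\infty$ almost surely. $\blacksquare$

We make three comments on the statement. First, taking $\lambda=m^{-1/2}$ recovers the rate $O_p(tm^{-1/4})$ of Song et al., for $t=O(m^{1/4})$.

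Second, the density bound in (b) is automatic when $\mathcal G$ contains the constant function $\mathbf 1$, for example when there are $N$ hidden states. In that case $\mathbb P(x)=\langle\mathbf 1,\mathcal A_x\pi\rangle\le\|\mathbf 1\|_{\mathcal G}$.

Third, the original statement mentions neither exceptional sequences nor a bound on $tr$. The appendix shows that it is false if either qualification is simply removed. Neither loses anything of use. Conditional distributions are determined only almost everywhere, and for $tr\ge1$ the rate (10) is already achieved by the estimate $0$, since $\|\mu\|\le\|\mathcal O\|$.

### 3.5. Predicting future observations

Fix a sequence with $c(x_{1:t})<\infty$ and $p=\mathbb P(x_{1:t})>0$. The embedding of the normalized predictive distribution is $\mu/p$, and dividing (10) by $p$ gives the same rate for it.

In practice $p$ is unknown. Suppose, as Song et al. do in their Section 3.7, that $\mathcal F$ contains the constant function $\mathbf 1$. Then $\langle\mathbf 1,\mu\rangle=p$, so one can divide $\hat\mu$ by $\hat p=\langle\mathbf 1,\hat\mu\rangle$. The scalars $\mathbb P(x_\tau)$ cancel in this ratio and need not be known. If $\|\mathbf 1\|\,\|\hat\mu-\mu\|\le p/2$, then $\hat p\ge p/2$. Since $\|\mu/p\|\le1$,
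$$\Big\|\frac{\hat\mu}{\hat p}-\frac\mu p\Big\|\le\frac{\|\hat\mu-\mu\|+|\hat p-p|}{\hat p}\le\frac{2(1+\|\mathbf 1\|)}{p}\,\|\hat\mu-\mu\|.$$
So as $r\to0$, the normalized estimate also has error $O_p(r)$, with a constant that depends on the fixed sequence.

## 4. Conclusion

The error bound for embedded HMMs follows from the factorization (6), the identities (7), and second-moment calculations. The empirical singular subspace only has to parametrize the hidden state, so its distance from the true subspace never enters the proof. Lemma 1 does not depend on how the moments were estimated. It can therefore be combined with any other bounds on them, such as bounds for dependent samples.

## Appendix. The Two Qualifications Are Needed

These examples are not used in the proof. In both, there is one hidden state with $\phi(h)=1$, the observations are i.i.d. uniform on $[0,1]$, and $\mathcal F=\mathbb R^2$ contains the constant function $\mathbf 1$. Thus $\mathcal A_x=1$, $\mu=\mu_1$ and $\mathcal C=\mu_1\otimes\mu_1$. Conditions (1), (C1) and (C2) hold, with $Wf=\langle\mathbf 1,f\rangle\,\mu_1\otimes\mu_1$.

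**Exceptional sequences exist.** Let $\varphi(0)=(1,0)$, and let $\varphi(x)=(0,1)$ for $x>0$. Almost surely every training feature is $(0,1)$, so $\hat W\varphi(0)=0$. For $t=1$ and $x_1=0$ we get $\hat\mu=0$, and the error equals $1$ for all $m$ and $\lambda$.

**The rate can fail when $tr\to\infty$.** Let $\varphi(x)=(1,x)/\sqrt2$. Then $\mathbf 1=(\sqrt2,0)$, $\mu_1=S\mathbf 1$, and
$$S^{-1}=\begin{pmatrix}8&-12\\-12&24\end{pmatrix},$$
so $s$ is bounded by (8). Fix $\lambda$ and let $m\to\infty$. By the law of large numbers, $\hat\beta_\infty\hat\beta_1\to\mu_1$ almost surely, and the scalar $\hat{\mathcal B}_x$ at $x=1$ tends to
$$\big\langle\mu_1,(S+\lambda)^{-1}\varphi(1)\big\rangle=1-\lambda\big\langle\mathbf 1,(S+\lambda)^{-1}\varphi(1)\big\rangle=1+4\lambda+O(\lambda^2).$$
This exceeds $1$ for small $\lambda$. On the sequence $(1,\dots,1)$ of length $t=m$, the error therefore grows exponentially in $t$, while $tr$ grows only linearly.
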